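\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\OCP}{\mathrm{OCP}}
\newcommand{\NLP}{\mathrm{NLP}}
\newcommand{\eps}{\varepsilon}

\title{Probability-One Homotopies that Reach Global Solutions\\
in Discrete-Time Optimal Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Esterhuizen, Fla{\ss}kamp, Hoffmann and Worthmann gave conditions under which the zero curve of a homotopy leads from almost every initial guess to a Karush--Kuhn--Tucker point of a discrete-time optimal control problem. One of these conditions is a constraint qualification along the unknown curve. We construct an explicit homotopy for which three hypotheses suffice: the data are $C^3$, the problem is feasible, and the controls are bounded. For almost every initial guess, its zero curve is regular and has a \emph{global} solution as a limit point. For analytic data the whole curve converges to a global solution and has finite arc length, without any constraint qualification or rank condition. If the global solutions satisfy the Mangasarian--Fromovitz condition, the one obtained is the nearest to the initial guess, and along a variant of the homotopy the control converges to it for all $C^3$ data. The homotopy contains a dense search, and we show that such a search cannot be avoided.
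\end{abstract}

\noindent\textbf{Key words.} homotopy methods, optimal control, global optimisation, nonlinear programming

\noindent\textbf{MSC codes.} 49M37, 65H20, 90C26, 90C30, 93C55

\section{Introduction}

A homotopy method embeds a difficult optimal control problem (OCP) in a family of systems of equations with a parameter $\lambda\in[0,1]$, and follows a curve of zeros from an easy system at $\lambda=0$ towards the original problem at $\lambda=1$. Two questions arise: does the curve get there, and what does it find?

For discrete-time OCPs, Esterhuizen, Fla{\ss}kamp, Hoffmann and Worthmann \cite[Prop.~4.1]{EFHW} give an answer based on Watson's theory for nonlinear programs (NLPs) \cite{Watson}. In their labelling, they assume that the data are $C^3$ (A1$'$), that the original problem is feasible (A2$'$), and that the controls are bounded (A3$'$). They further assume that
\begin{itemize}
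\item the nonconvex constraints hold everywhere at $\lambda=0$ (A2), and the constraints tighten as $\lambda$ grows (A4$'$);
\item a constraint qualification holds at all limit points of the zero set (A4), and at all local solutions (A5).
\end{itemize}
Then, for almost every starting parameter, the zero curve has a Karush--Kuhn--Tucker (KKT) point as a limit point. Its arc length is finite under a rank condition at that point (A6).

This result has two limitations. Assumption (A4) concerns a set that is not known in advance, and without it the curve can be trapped between two obstacles for an open set of starting parameters. Moreover, even under all of the assumptions, the limit need not be a local minimiser. Section~\ref{sec:examples} gives an example of each.

Our main result, Proposition~\ref{prop:OCP}, removes both limitations by changing the homotopy. Under (A1$'$)--(A3$'$) alone, for almost every initial guess the new zero curve has a \emph{globally} optimal control as a limit point. For analytic data, which covers the path planning problems of \cite{EFHW}, the curve converges and has finite arc length. Thus, for such data, all of (A2), (A4), (A4$'$), (A5) and (A6) are dropped and the conclusion is stronger. We also identify which global solution is obtained, and we allow $\lambda$ to enter the cost and the dynamics, an extension left open in \cite{EFHW}.

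The construction adds one term to the gradient of a penalty function. This term pulls the control towards a prescribed moving point, the \emph{probe}, whenever the probe has the smaller penalty value. At certain values of $\lambda$ it eliminates every zero except the global minimiser of the penalty function, so the curve has to pass through that minimiser. The probe is dense in a cube, and our results concern existence and convergence of the curve, not the cost of tracking it.

\subsection{Outline}
Section~\ref{sec:prelim} collects facts about zero curves. Section~\ref{sec:NLP} constructs and analyses the homotopy for NLPs, and Section~\ref{sec:OCP} applies it to OCPs. Section~\ref{sec:examples} contains the two examples and the necessity of a dense search. Section~\ref{sec:conclusion} lists open questions.

\subsection{Related work on homotopies for nonconvex programs}
Probability-one homotopies go back to \cite{CMY}. For nonconvex programs, the homotopies of \cite{Watson} and the combined homotopy interior point methods \cite{FLY,LLY,ZZYL} reach KKT points. They require regularity of the constraints along the way, and the latter also require a normal cone condition or a relaxation of it.

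Global solutions have been approached with many paths or many starts. For polynomial OCPs one can track complex paths to all isolated KKT points \cite{Rostalski}. In \cite{DO} an ensemble of perturbed local minimisers is propagated. In \cite{Diener} conditions are given under which sets of Newton trajectories are connected, and \cite{GGJ} combines path following with jumps between branches. The recent motion planner \cite{Amiri} obtains global guarantees by starting from the best feasible point of a fine grid. We know of no earlier homotopy that uses finitely many evaluations of the data per point and whose single regular zero curve reaches a global solution of every smooth, feasible and bounded program.

Several ingredients below are known. Penalty trajectories are classical \cite{FM}, and so are dense curves as a tool for global search \cite{MC}. An attraction that is switched on by comparing function values appears in consensus-based optimisation \cite{PTTM}. Lemma~\ref{lem:growth} is a form of the sliding paraboloid measure estimate, see \cite{Savin}, and a related estimate for randomly perturbed minimisers is in \cite{KZ}. Convergence of central paths is derived from o-minimality in \cite{BM,DP}. Proposition~\ref{prop:dense} adapts the argument of \cite{SB}. Our contribution is the homotopy and the proof that its zero curve is forced onto the global minimisers.

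\subsection*{Notation}
Gradients are column vectors, $\Id$ is the identity matrix, $\|\cdot\|$ is the Euclidean norm, $|A|$ is the (outer) Lebesgue measure of a set $A$, and $t_+=\max\{t,0\}$. The function $t\mapsto t_+^k$ is $C^{k-1}$.

\section{Preliminaries: Zero curves of systems of equations}\label{sec:prelim}

Let $A\subset\R^m$ be open and let $\rho:A\times[0,1)\times\R^n\to\R^n$ be $C^2$. Write $\rho_a=\rho(a,\cdot,\cdot)$ and $\gamma_a=\rho_a^{-1}(0)$. We use the parametrised Sard theorem.

\begin{theorem}[\cite{CMY}]\label{thm:sard}
If the Jacobian of $\rho$ has rank $n$ at every zero with $\lambda\in(0,1)$, then the same is true of $\rho_a$ for almost every $a\in A$.
\end{theorem}

\begin{definition}
A connected component $\Gamma_a$ of $\gamma_a$ is a \emph{regular zero curve} from $(0,z_a)$ if it is a bounded embedded $C^1$ curve, diffeomorphic to $[0,\infty)$ with end point $(0,z_a)$, along which the Jacobian of $\rho_a$ has rank $n$ and $\lambda$ tends to $1$.
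\end{definition}

Such a curve has no self-intersections or bifurcations, and it attains every $\lambda\in[0,1)$. The following consequence of Theorem~\ref{thm:sard} is standard.

\begin{lemma}\label{lem:curve}
Suppose that the Jacobian of $\rho$ has rank $n$ at every zero. Suppose also that, for each $a$, the set $\gamma_a$ is bounded and $\rho_a(0,\cdot)$ has exactly one zero $z_a$, with $\nabla_z\rho_a(0,z_a)$ invertible. Then, for almost every $a$, there is a regular zero curve from $(0,z_a)$.
\end{lemma}
\begin{proof}
By Theorem~\ref{thm:sard} and the implicit function theorem, for almost every $a$ the set $\gamma_a$ is an embedded one-dimensional manifold whose only boundary point is $(0,z_a)$. The component of this point is therefore diffeomorphic to $[0,\infty)$. Its intersection with $\{\lambda\le\lambda'\}$ is compact for every $\lambda'<1$, so $\lambda\to1$ along it.
\end{proof}

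The next lemma locates the curve between two parameter values at which the zero is unique.

\begin{lemma}\label{lem:slab}
Let $\varphi:[0,1)\times\R^n\to\R^n$ be $C^1$ with zero set $Z$, and let $0<\lambda^-\le\lambda^+<1$. Let $z:[\lambda^-,\lambda^+]\to\R^n$ be continuous, with $\varphi(\lambda,z(\lambda))=0$ and $\nabla_z\varphi(\lambda,z(\lambda))$ invertible. Suppose that $z(\lambda^\pm)$ is the only zero of $\varphi(\lambda^\pm,\cdot)$. If a connected subset of $Z$ contains a point with $\lambda=0$, then all of its points with $\lambda\in[\lambda^-,\lambda^+]$ lie on the graph of $z$.
\end{lemma}
\begin{proof}
Let $Z'=Z\cap\{\lambda^-\le\lambda\le\lambda^+\}$, and let $Y$ be the complement of the graph in $Z'$. By the implicit function theorem the graph is open in $Z'$, so $Y$ is closed in $Z$. The graph is compact and $Y$ has no point with $\lambda=\lambda^\pm$, so $Y$ is also open in $Z$. The connected subset is not contained in $Y$, and hence it is disjoint from $Y$.
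\end{proof}

Finally, we recall three facts about o-minimal structures on the real field.

\begin{theorem}[\cite{vdD,vdDM}]\label{thm:omin}
In an o-minimal structure, every definable family of nonempty sets has a definable selection, and every definable function $(0,1)\to\R$ is continuous and monotone on some interval $[\bar\lambda,1)$. There is an o-minimal structure in which all restrictions of real-analytic functions to compact boxes are definable.
\end{theorem}

\section{Homotopies to global solutions: Nonlinear programs}\label{sec:NLP}

\subsection{From a penalty function to a homotopy}
For $\lambda\in[0,1]$ consider
\[
\NLP^\lambda:\qquad \min_{u\in\R^r}\ J(\lambda,u)\quad\text{subject to}\quad G_i(\lambda,u)\le0,\quad i=1,\dots,s.
\]
Throughout this section we assume the following.
\begin{enumerate}
\item[\textbf{(B1)}] $J$ and $G$ are $C^3$ on $[0,1]\times\R^r$.
\item[\textbf{(B2)}] The feasible set of $\NLP^1$ is nonempty and bounded.
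\end{enumerate}
Let $J^\star$ be the optimal value of $\NLP^1$ and $S$ its compact set of global solutions. Choose any $R>0$ such that the open cube $D=(-R,R)^r$ contains the feasible set of $\NLP^1$, and put $K=[-2R,2R]^r$. Fix a smooth $\chi:\R^r\to[0,1]$ that equals $1$ on $\overline D$ and $0$ outside $K$. Below, the constants $C$ and the thresholds implicit in ``$\lambda$ close to $1$'' depend only on $J$, $G$ and $R$.

For $\lambda\in[0,1)$ write $\eps=1-\lambda$. Given an initial guess $a\in D$, which need not be feasible, define
\begin{align}
Q(\lambda,u)&=\lambda J(\lambda,u)+\frac{\lambda}{4\eps^3}\sum_{i=1}^s G_i(\lambda,u)_+^4,\nonumber\\
P_a(\lambda,u)&=Q(\lambda,u)+\frac{\sqrt\eps}{2}\|u-a\|^2.\label{eq:P}
\end{align}
Let $M_a(\lambda)$ be the set of global minimisers of $P_a(\lambda,\cdot)$ over $K$. The associated multiplier estimates are
\[
\mu_i(\lambda,u)=\eps^{-3}G_i(\lambda,u)_+^3 .
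\]
For a point $v\in\overline D$ and a gain $\omega>0$, let
\begin{equation}\label{eq:H}
H_a(\lambda,u;v,\omega)=\chi(u)\nabla_uQ(\lambda,u)+\sqrt\eps\,(u-a)
+\omega^3\big(P_a(\lambda,u)-P_a(\lambda,v)\big)_+^3\,(u-v).
\end{equation}
This map is $C^2$ jointly in all of its arguments. The homotopy is
\begin{equation}\label{eq:rho}
\rho_a(\lambda,u)=H_a\big(\lambda,u;v(\lambda),\omega(\lambda)\big),
\end{equation}
where the gain and the probe are
\[
\omega(\lambda)=(1-\lambda)^{-16},\qquad v(\lambda)=V(\omega(\lambda)),\qquad
V(\omega)=R\big(\cos\omega,\cos(\omega^2),\dots,\cos(\omega^r)\big)^\top .
\]
Evaluating $\rho_a$ requires $J$, $G$ and their gradients at $u$, and the values of $J$ and $G$ at one further point.

\begin{lemma}\label{lem:H}
Let $a\in D$, $\lambda\in[0,1)$, $v\in\overline D$ and $\omega>0$, and write $H(u)=H_a(\lambda,u;v,\omega)$.
\begin{enumerate}
\item Every zero of $H$ lies in $K$.
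\item If $u\in M_a(\lambda)\cap D$, then $H(u)=0$ and $\nabla_uH(u)=\nabla^2_uP_a(\lambda,u)$.
\item If $\lambda=0$, then $a$ is the only zero of $H$, and $\nabla_uH(a)=\Id$.
\item The matrix $\nabla_aH$ is invertible everywhere.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $\Delta=P_a(\lambda,u)-P_a(\lambda,v)$ and $c=\omega^3\Delta_+^3$.

\textbf{Point 1.} A zero outside $K$ would satisfy $u=(\sqrt\eps\,a+cv)/(\sqrt\eps+c)\in\overline D$, a contradiction.

\textbf{Point 2.} Here $\Delta\le0$, so $c$ and its gradient vanish at $u$. The first two terms of \eqref{eq:H} equal $\nabla_uP_a$ on $D$, and $u$ is an interior minimiser.

\textbf{Point 3.} At $\lambda=0$ we have $P_a=\frac12\|u-a\|^2$ and $H(u)=u-a+c(u-v)$. If $c>0$, then $\|u-a\|>\|v-a\|$. This gives $(u-a)^\top(u-v)>0$ and hence $(u-a)^\top H(u)>0$. So a zero has $c=0$ and equals $a$. The rest follows from Point~2.

\textbf{Point 4.} Since $\nabla_a\Delta=-\sqrt\eps\,(u-v)$,
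\[
\nabla_aH=-\sqrt\eps\,\big[\Id+3\omega^3\Delta_+^2\,(u-v)(u-v)^\top\big],
\]
which is negative definite.
\end{proof}

\begin{lemma}\label{lem:probe}
For all $\omega_0\ge4\pi$ and $w\in\overline D$ there is $\omega\in[\omega_0,\omega_0+4\pi]$ with $\|V(\omega)-w\|\le C/\omega_0$.
\end{lemma}
\begin{proof}
Write $w_j=R\cos\vartheta_j$. For $j=1,\dots,r$ let $\omega_j$ be the least number $\ge\omega_{j-1}$ with $\omega_j^{\,j}\equiv\vartheta_j$ modulo $2\pi$. The derivative of $t^j$ is at least $\omega_0^{j-1}$ for $t\ge\omega_0$, so $\omega_j-\omega_{j-1}\le2\pi\omega_0^{1-j}$. Summing gives $\omega_r-\omega_j\le4\pi\omega_0^{-j}$ for $0\le j\le r$. In particular $\omega_r\le\omega_0+4\pi\le2\omega_0$, and for $j\ge1$,
\[
0\le\omega_r^{\,j}-\omega_j^{\,j}\le j(2\omega_0)^{j-1}\,4\pi\omega_0^{-j}\le C/\omega_0 .
\]
Take $\omega=\omega_r$.
\end{proof}

\subsection{Global minimisers of the penalty function}
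The Mangasarian--Fromovitz condition below will be used only where it is mentioned.
\begin{enumerate}
\item[\textbf{(B3)}] For every $u\in S$ there is $d\in\R^r$ with $\nabla_uG_i(1,u)^\top d<0$ for all $i$ such that $G_i(1,u)=0$.
\end{enumerate}

\begin{lemma}\label{lem:penalty}
The following holds.
\begin{enumerate}
\item For $\lambda\ge1/2$, $a\in D$ and $u\in M_a(\lambda)$,
\begin{equation}\label{eq:rates}
J(1,u)\le J^\star+C\eps^{1/2},\qquad \max_iG_i(1,u)\le C\eps^{3/4}.
\end{equation}
Hence $\operatorname{dist}(u,S)\to0$ as $\lambda\to1$, uniformly in $a$ and $u$.
\item Assume (B3). Let $\lambda_k\to1$, $a_k\to a$ in $D$, and $u_k\in M_{a_k}(\lambda_k)$. Then the sequence $(u_k,\mu(\lambda_k,u_k))$ is bounded. Each of its limit points $(\bar u,\bar\mu)$ is a KKT pair of $\NLP^1$, and $\bar u$ is a point of $S$ nearest to $a$.
\end{enumerate}
\end{lemma}
\begin{proof}
\textbf{Point 1.} On $K$, the functions $\lambda J(\lambda,\cdot)$ and $G(\lambda,\cdot)$ differ from their values at $\lambda=1$ by at most $C\eps$. For $u^\star\in S$ this gives $Q(\lambda,u^\star)\le J^\star+C\eps$. From $P_a(\lambda,u)\le P_a(\lambda,u^\star)$ we obtain
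\begin{equation}\label{eq:compare}
J(1,u)+\frac{\lambda}{4\eps^3}\sum_iG_i(\lambda,u)_+^4+\frac{\sqrt\eps}{2}\|u-a\|^2
\le J^\star+\frac{\sqrt\eps}{2}\|u^\star-a\|^2+C\eps .
\end{equation}
As $J$ is bounded on $K$, \eqref{eq:rates} follows. The statement about the distance follows by compactness of $K$.

\textbf{Point 2.} It suffices to consider a subsequence along which $u_k\to\bar u$. By Point~1, $\bar u\in S\subset D$. Put $\eps_k=1-\lambda_k$ and $\mu^k=\mu(\lambda_k,u_k)\ge0$. For large $k$ the minimiser is interior, so
\begin{equation}\label{eq:stat}
\nabla_uJ(\lambda_k,u_k)+\sum_i\mu_i^k\nabla_uG_i(\lambda_k,u_k)+\frac{\sqrt{\eps_k}}{\lambda_k}(u_k-a_k)=0,
\end{equation}
and $\mu_i^k=0$ for the constraints inactive at $\bar u$. Scale the vector $d$ from (B3) so that $\nabla_uG_i^\top d\le-1$ near $(1,\bar u)$ for the active constraints. Multiplying \eqref{eq:stat} by $d^\top$ shows that $\mu^k$ is bounded. Passing to the limit gives the KKT conditions.

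Boundedness of $\mu^k$ implies $G_i(1,u_k)\le L\eps_k$ for some $L>0$ and all $i$. Thus $u_k+L\eps_kd$ is feasible for $\NLP^1$ when $k$ is large, and so $J(1,u_k)\ge J^\star-O(\eps_k)$. Inserting this in \eqref{eq:compare} yields
\[
\|u_k-a_k\|^2\le\|u^\star-a_k\|^2+O(\sqrt{\eps_k})\qquad\text{for every }u^\star\in S .
\]
Letting $k\to\infty$ completes the proof.
\end{proof}

The probe can only detect a minimiser whose basin is not too small. The choice of $a$ provides this.

\begin{definition}
A pair $(\lambda,a)\in[0,1)\times D$ is \emph{good} if there is $w\in K$ such that
\begin{equation}\label{eq:growth}
P_a(\lambda,u)\ge P_a(\lambda,w)+\frac\eps2\|u-w\|^2\qquad\text{for all }u\in K.
\end{equation}
\end{definition}

In that case $M_a(\lambda)=\{w\}$. Since $K$ is compact, the good pairs form a closed subset of $[0,1)\times D$.

\begin{lemma}\label{lem:growth}
For every $\lambda\in[0,1)$, the set of $a\in D$ for which $(\lambda,a)$ is not good has measure at most $2r\sqrt\eps\,|D|$.
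\end{lemma}
\begin{proof}
Put $\eta=\sqrt\eps$. We may assume $\eta<1/2$, as the bound is trivial otherwise. Let
\[
q(u)=\eta^{-1}Q(\lambda,u)+\tfrac{1-\eta}{2}\|u\|^2,\qquad D'=(1-2\eta)D.
\]
For $p\in D'$ choose a minimiser $w(p)$ of $q(u)-p^\top u$ over $K$, and set $\Psi(p)=p+\eta w(p)\in D$. For $a=\Psi(p)$,
\[
\eta^{-1}P_a(\lambda,u)=q(u)-p^\top u+\tfrac\eta2\|u-w(p)\|^2+\text{const},
\]
so $(\lambda,a)$ is good.

Adding the minimality inequalities for $p$ and $p'$ gives $(p-p')^\top(w(p)-w(p'))\ge0$. Hence $\|\Psi(p)-\Psi(p')\|\ge\|p-p'\|$. Thus $\Psi^{-1}$ is a $1$-Lipschitz map of $\Psi(D')$ onto $D'$, and such maps do not increase outer measure. Therefore
\[
|\Psi(D')|\ge(1-2\eta)^r|D|\ge(1-2r\eta)|D|. \qedhere
\]
\end{proof}

\subsection{Convergence of the zero curve}
We now show that a probe near the global minimiser eliminates all other zeros.

\begin{lemma}\label{lem:capture}
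Let $\lambda$ be close to $1$, let $(\lambda,a)$ be good with minimiser $w$, and put $T=[\lambda-\eps^{16},\lambda+\eps^{16}]$.
\begin{enumerate}
\item For $\tau\in T$, the set $M_a(\tau)$ consists of one point $w_\tau\in D$. This point depends continuously on $\tau$, and $\nabla_u^2P_a(\tau,w_\tau)$ is positive definite.
\item If $\tau\in T$, $\|v-w\|\le\eps^8$ and $\omega\ge\eps^{-15}$, then $w_\tau$ is the only zero of $H_a(\tau,\cdot\,;v,\omega)$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $\tau\in T$ we have $\eps/2\le1-\tau\le2\eps$. So on $T\times K$ the $u$-derivatives of $Q$ and $P_a$ up to order three are bounded by $C\eps^{-3}$, and the $\tau$-derivatives of $P_a$ and $\nabla_u^2P_a$ are bounded by $C\eps^{-4}$.

Let $B$ be the closed ball of radius $\eps^5$ about $w$. By Lemma~\ref{lem:penalty}, $B\subset D$. By \eqref{eq:growth}, $\nabla_uP_a(\lambda,w)=0$ and $\nabla_u^2P_a(\lambda,w)\succeq\eps\Id$. Consequently
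\begin{equation}\label{eq:convex}
\nabla_u^2P_a(\tau,u)\succeq(\eps-C\eps^2-C\eps^{12})\Id\succ0\qquad\text{on }T\times B.
\end{equation}
If $\|v-w\|\le\eps^8$, Taylor's theorem gives $P_a(\lambda,v)\le P_a(\lambda,w)+C\eps^{13}$. Together with \eqref{eq:growth}, this shows that
\begin{equation}\label{eq:gap}
P_a(\tau,u)-P_a(\tau,v)\ge\tfrac12\eps^{11}-C\eps^{13}-C\eps^{12}\ge\tfrac14\eps^{11}
\qquad\text{for }\tau\in T,\ u\in K\setminus B.
\end{equation}

\textbf{Point 1.} By \eqref{eq:gap} with $v=w$ we have $M_a(\tau)\subset B$. By \eqref{eq:convex} the minimiser is unique and its Hessian is positive definite. Continuity follows from uniqueness and compactness.

\textbf{Point 2.} By Lemma~\ref{lem:H}, $w_\tau$ is a zero and every zero $u$ lies in $K$. If $u\notin B$, then by \eqref{eq:gap} the last term of \eqref{eq:H} has norm at least
\[
\eps^{-45}\big(\tfrac14\eps^{11}\big)^3\,\tfrac12\eps^5=\tfrac1{128}\eps^{-7}.
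\]
The other two terms have norm at most $C\eps^{-3}$, so this case is impossible. Hence $u\in B$, and
\[
\nabla_uP_a(\tau,u)+c(u-v)=0,\qquad c=\omega^3\big(P_a(\tau,u)-P_a(\tau,v)\big)_+^3 .
\]
If $c>0$, convexity on $B$ gives
\[
-c\|u-v\|^2=\nabla_uP_a(\tau,u)^\top(u-v)\ge P_a(\tau,u)-P_a(\tau,v)>0,
\]
which is absurd. So $c=0$ and $\nabla_uP_a(\tau,u)=0$. By \eqref{eq:convex}, $u=w_\tau$.
\end{proof}

Either of the following two conditions will give finite arc length.
\begin{enumerate}
\item[\textbf{(B4)}] The restrictions of $J$ and $G$ to $[0,1]\times K$ are definable in one o-minimal structure. This holds if $J$ and $G$ are real-analytic.
\item[\textbf{(B5)}] At every point of $S$, the active constraint gradients are linearly independent, and strict complementarity and the second-order sufficient condition hold.
\end{enumerate}
Call a measurable set $E\subset[0,1)$ \emph{thin} if $\int_E(1-\lambda)^{-1}d\lambda<\infty$. A thin set has density zero at $1$, because
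\[
\frac{|E\cap[\lambda,1)|}{1-\lambda}\le\int_{E\cap[\lambda,1)}\frac{d\tau}{1-\tau}\longrightarrow0\qquad(\lambda\to1).
\]

\begin{proposition}\label{prop:NLP}
Assume (B1) and (B2). For almost every $a\in D$, the homotopy \eqref{eq:rho} has a regular zero curve $\Gamma_a$ from $(0,a)$, and the following holds.
\begin{enumerate}
\item There is a thin set $E_a$ such that, for each $\lambda\in[0,1)\setminus E_a$, the curve contains exactly one point $(\lambda,u^\lambda)$. The point $u^\lambda$ belongs to $M_a(\lambda)$ and satisfies \eqref{eq:rates}. In particular, $\Gamma_a$ has a limit point $(1,u^\star)$ with $u^\star\in S$.
\item Under (B3), $u^\lambda$ converges, as $\lambda\to1$ outside $E_a$, to the unique point of $S$ nearest to $a$. The vectors $\mu(\lambda,u^\lambda)$ stay bounded, and their limit points are KKT multipliers of this solution.
\item Under (B4) or (B5), $\Gamma_a$ has finite arc length and converges to a single point $(1,u^\star)$ with $u^\star\in S$.
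\end{enumerate}
\end{proposition}
\begin{proof}
The curve exists by Lemmas~\ref{lem:curve} and~\ref{lem:H}.

\textbf{Point 1.} Let $\lambda_0<1$ be close to $1$, and let $E_a$ consist of $[0,\lambda_0)$ and of all $\lambda$ for which $(\lambda,a)$ is not good. By Lemma~\ref{lem:growth} and Tonelli's theorem,
\[
\frac1{|D|}\int_D\int_{E_a}\frac{d\lambda}{1-\lambda}\,da
\le\log\frac1{1-\lambda_0}+\int_0^1\frac{2r\,d\lambda}{\sqrt{1-\lambda}}<\infty .
\]
So $E_a$ is thin for almost every $a$.

Let $\lambda\notin E_a$, and take $w$ and $T$ as in Lemma~\ref{lem:capture}. On $T$ we have $\omega(\tau)\ge(2\eps)^{-16}\ge\eps^{-15}$. Over each half of $T$ the gain increases by at least $16(2\eps)^{-17}\eps^{16}\ge4\pi$. Lemma~\ref{lem:probe} therefore provides $\lambda^-\le\lambda\le\lambda^+$ in $T$ with
\[
\|v(\lambda^\pm)-w\|\le C\eps^{15}\le\eps^8 .
\]
By Lemma~\ref{lem:capture}, each of $\rho_a(\lambda^\pm,\cdot)$ has exactly one zero. By the same lemma and Point~2 of Lemma~\ref{lem:H}, $\tau\mapsto w_\tau$ is a continuous branch of zeros on which $\nabla_u\rho_a$ is invertible. Lemma~\ref{lem:slab} shows that the only possible point of $\Gamma_a$ with parameter $\lambda$ is $(\lambda,w)$. Since $\Gamma_a$ attains every parameter value, it contains this point. The remaining claims follow from Lemma~\ref{lem:penalty}, because the complement of a thin set accumulates at $1$.

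\textbf{Point 2.} The locally Lipschitz function $\operatorname{dist}(\cdot,S)^2$ is differentiable at almost every $a$. There its gradient equals $2(a-u^\star)$ for every nearest point $u^\star$, so the nearest point is unique. Now apply Point~2 of Lemma~\ref{lem:penalty}.

\textbf{Point 3.} We first find a continuous selection of $M_a$ on some interval $[\bar\lambda,1)$ whose graph $\mathcal A$ has finite length.

Under (B4), the family $M_a(\lambda)$ is definable. By Theorem~\ref{thm:omin} it has a selection whose coordinates are continuous and monotone near $1$. They are bounded, so the graph has finite length.

Under (B5), condition (B3) holds. Let $u^\star$ be the point of $S$ nearest to $a$, let $\mu^\star$ be its unique multiplier, and let $I$ be its active set. By Lemma~\ref{lem:penalty}, $(u,\mu(\lambda,u))\to(u^\star,\mu^\star)$ as $\lambda\to1$, uniformly over $u\in M_a(\lambda)$. With $\lambda=1-\delta^2$ and small $\delta>0$, these pairs solve
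\[
\nabla_uJ(\lambda,u)+\sum_{i\in I}\mu_i\nabla_uG_i(\lambda,u)+\frac\delta\lambda(u-a)=0,\qquad
G_i(\lambda,u)=\delta^2\mu_i^{1/3}\quad(i\in I).
\]
Since $\mu_i^\star>0$ for $i\in I$, this system is $C^1$ near $(\delta,u,\mu_I)=(0,u^\star,\mu_I^\star)$. Its Jacobian with respect to $(u,\mu_I)$ at that point is the KKT matrix, which is invertible by (B5). By the implicit function theorem, $M_a(1-\delta^2)$ is a single point that extends to a $C^1$ function of $\delta$ on some interval $[0,\delta_0]$. Its graph has finite length.

In both cases, after increasing $\bar\lambda$, Lemmas~\ref{lem:H} and~\ref{lem:penalty} show that $\mathcal A$ consists of zeros of $\rho_a$. It meets $\Gamma_a$, since $M_a(\lambda)=\{u^\lambda\}$ for $\lambda\notin E_a$. Being connected, it lies in $\Gamma_a$. It is also closed in $\Gamma_a$ and not compact, so under $\Gamma_a\cong[0,\infty)$ it corresponds to an interval $[t_0,\infty)$. Thus $\Gamma_a$ is the union of a compact $C^1$ arc and $\mathcal A$. It has finite length and therefore converges, and the limit lies in $\{1\}\times S$ by Point~1.
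\end{proof}

\subsection{A modification without an exceptional set}
If the data are merely $C^3$, the global minimiser of $P_a$ may jump infinitely often as $\lambda\to1$, and Proposition~\ref{prop:NLP} does not control the curve on $E_a$. To remove this set we run two copies of \eqref{eq:H}, freeze their penalty parameters in turn, and read the control from the frozen copy.

Put $t=-\log_2(1-\lambda)$. Choose a smooth, odd, nondecreasing function $\sigma_0:\R\to\R$ with $\sigma_0(t+2)=\sigma_0(t)+2$ and $\sigma_0=0$ on $[-\frac34,\frac34]$. Set $\sigma_1(t)=\sigma_0(t+1)-1$. Then $\sigma_0(0)=\sigma_1(0)=0$, and for integers $k$,
\begin{equation}\label{eq:plateau}
\sigma_j(t)=k\qquad\text{if }|t-k|\le\tfrac34\text{ and }k\equiv j\pmod 2 .
\end{equation}
Choose a smooth $2$-periodic $\theta:\R\to[0,1]$ that equals $1$ on $[-\frac13,\frac13]$ and $0$ on $[\frac23,\frac43]$. For $a,b\in D$ define the following functions of $\lambda$:
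\[
\tau_j=1-2^{-\sigma_j(t)},\qquad a_0=a,\qquad a_1=\tau_1a+(1-\tau_1)b .
\]
With $\varphi_j(\lambda,z)=H_{a_j}(\tau_j,z;v(\lambda),\omega(\lambda))$, the modified homotopy is
\begin{equation}\label{eq:rhohat}
\hat\rho_{a,b}(\lambda,u,z_0,z_1)=
\begin{pmatrix}u-\theta(t)z_0-(1-\theta(t))z_1\\ \varphi_0(\lambda,z_0)\\ \varphi_1(\lambda,z_1)\end{pmatrix}.
\end{equation}

\begin{proposition}\label{prop:two}
Assume (B1)--(B3). For almost every $(a,b)\in D\times D$, the homotopy \eqref{eq:rhohat} has a regular zero curve from $(0,a,a,b)$. Along the whole curve, $u$ converges to the unique point of $S$ nearest to $a$.
\end{proposition}
\begin{proof}
The Jacobian with respect to $(u,a,b)$ is block triangular. Its diagonal blocks have the form $\Id$, $\nabla_aH$ and $(1-\tau_1)\nabla_aH$, and are invertible by Lemma~\ref{lem:H}. The same lemma shows that the zero set is bounded, and that $(a,a,b)$ is the only zero at $\lambda=0$ and is nonsingular. Lemma~\ref{lem:curve} gives the curve.

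Let $k\ge1$ and $j\equiv k\pmod2$. By \eqref{eq:plateau}, for $|t-k|\le\frac34$ we have $\tau_j=\lambda_k:=1-2^{-k}$ and $a_j=a^{(k)}$, where $a^{(k)}=a$ for even $k$ and $a^{(k)}=\lambda_ka+2^{-k}b$ for odd $k$. For fixed $b$, Lemma~\ref{lem:growth} shows that $(\lambda_k,a^{(k)})$ is good except for $a$ in a set of measure at most $2^{r+1}r\,2^{-k/2}|D|$. By the Borel--Cantelli lemma, for almost every $(a,b)$ these pairs are good for all large $k$. Denote their minimisers by $w^k$. For almost every $a$ the nearest point $u^\star\in S$ is unique, and then $w^k\to u^\star$ by Lemma~\ref{lem:penalty}.

Let $k$ be large. On each of the $t$-intervals $[k-\frac34,k-\frac23]$ and $[k+\frac23,k+\frac34]$, the gain $\omega=2^{16t}$ is at least $2^{15k}$ and increases by more than $4\pi$. By Lemmas~\ref{lem:probe} and~\ref{lem:capture}, with $\eps=2^{-k}$, each interval contains a value at which $w^k$ is the only zero of $\varphi_j$. Moreover, $w^k$ is a nonsingular zero of $\varphi_j$ for all $|t-k|\le\frac34$. Apply Lemma~\ref{lem:slab} to $\varphi_j$ and to the projection of the curve onto $(\lambda,z_j)$. It shows that $z_j=w^k$ at every point of the curve with $|t-k|\le\frac23$.

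By the choice of $\theta$, we have $u=w^k$ for $|t-k|\le\frac13$, and $u$ lies on the segment from $w^k$ to $w^{k+1}$ for $t\in[k+\frac13,k+\frac23]$. Since $t\to\infty$ along the curve, $u\to u^\star$.
\end{proof}

\section{Homotopies to global solutions: Discrete-time optimal control}\label{sec:OCP}

We consider the problem of \cite{EFHW}, extended so that $\lambda$ may enter the cost and the dynamics, and the state constraints may depend on time:
\[
\OCP^\lambda:\quad\left\{
\begin{aligned}
\min_{u_0,\dots,u_{N-1}\in\R^m}\quad&\sum_{k=0}^{N-1}\ell(\lambda,x_k,u_k)+J_N(\lambda,x_N)\\
\text{subject to}\quad&x_{k+1}=f(\lambda,x_k,u_k),\quad x_0=x^0\in\R^n,\\
&g_k(\lambda,x_k)\le0,\quad k=1,\dots,N,\\
&h(\lambda,u_k)\le0,\quad k=0,\dots,N-1.
\end{aligned}\right.
\]
Stack the controls into $u\in\R^r$, $r=Nm$, and eliminate the states by means of the dynamics. This gives a program $\NLP^\lambda$. We retain three assumptions from \cite{EFHW}, the third only at $\lambda=1$.
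\begin{enumerate}
\item[\textbf{(A1$'$)}] The functions $\ell$, $J_N$, $f$, $g_k$ and $h$ are $C^3$.
\item[\textbf{(A2$'$)}] $\OCP^1$ has a feasible control sequence.
\item[\textbf{(A3$'$)}] The set $\{y\in\R^m:h(1,y)\le0\}$ is bounded.
\end{enumerate}
Let $R$ be any number such that the last set lies in $(-R,R)^m$, and let $D=(-R,R)^r$.

\begin{proposition}[Main result]\label{prop:OCP}
Assume (A1$'$)--(A3$'$). For almost every initial guess $a\in D$, the homotopy \eqref{eq:rho} has a regular zero curve $\Gamma_a$ from $(0,a)$, and the following holds.
\begin{enumerate}
\item $\Gamma_a$ has a limit point $(1,u^\star)$, where $u^\star$ is a global solution of $\OCP^1$. More precisely, for every $\lambda$ outside a thin set the curve contains exactly one point $(\lambda,u^\lambda)$. In $\OCP^1$, the control $u^\lambda$ costs at most $J^\star+C(1-\lambda)^{1/2}$ and violates the constraints by at most $C(1-\lambda)^{3/4}$.
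\item If the data are real-analytic, or if (B4) or (B5) holds, then $\Gamma_a$ converges to $(1,u^\star)$ and has finite arc length.
\item If (B3) holds, then, as $\lambda\to1$ outside the thin set, $u^\lambda$ converges to the global solution nearest to $a$, and $\mu(\lambda,u^\lambda)$ stays bounded and accumulates only at KKT multipliers. Furthermore, for almost every $b\in D$, the control converges to this solution along the whole zero curve of \eqref{eq:rhohat}.
\end{enumerate}
\end{proposition}
\begin{proof}
By induction on $k$, the state $x_k$ is a $C^3$ function of $(\lambda,u)$, and it is real-analytic if the data are. So (A1$'$) implies (B1), and analyticity implies (B4). By (A2$'$) and (A3$'$), the feasible set of $\NLP^1$ is a nonempty subset of $D$, which gives (B2). The claims follow from Propositions~\ref{prop:NLP} and~\ref{prop:two} and Fubini's theorem.
\end{proof}

\subsection*{Comments on the main result, Proposition~\ref{prop:OCP}}

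No feasible control has to be known, and no relaxation has to be designed. The data may be independent of $\lambda$, the problems with $\lambda<1$ may be infeasible, and the feasible set of $\OCP^1$ may be disconnected. The only constant that enters the homotopy is the control bound $R$, which can be enlarged to accommodate any initial guess.

Point~1 and the analytic case of Point~2 use no constraint qualification. They therefore cover equality constraints, such as a prescribed terminal state, written as pairs of inequalities. If (A5) of \cite{EFHW} holds, then $u^\star$ has a KKT multiplier, because it is in particular a local solution.

The linear system and the discretised Dubins vehicle in \cite[Sec.~5]{EFHW} have analytic data, once the bound $|u_k|\le u^{\max}$ is written as two inequalities. So Point~2 applies to every feasible instance of these problems, whether or not the obstacles overlap. For data that are only $C^3$, our condition (B5) for finite length takes the place of (A6), but it is not implied by (A6).

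As usual for probability-one homotopies, $\lambda$ need not be monotone along $\Gamma_a$, so the curve has to be followed by arc length. In the situation of Point~2, its final part consists of global minimisers of $P_a$. The probe term vanishes there, and the curve does not inherit the oscillations of the probe.

\section{Examples}\label{sec:examples}

The first two examples explain why the homotopy of \cite{EFHW} had to be changed. In both, $N=m=n=1$ and $x_1=u$. For parameters $u^0$, $b^0>0$ and $c^0>0$, the zeros of that homotopy are given by
\begin{align}
\lambda\Big[J'(u)+\sum_i\mu_i\,\partial_uG_i(\lambda,u)\Big]+(1-\lambda)(u-u^0)&=0,\label{eq:old1}\\
\mu_i^3-|y_i-\mu_i|^3+y_i^3&=(1-\lambda)c_i^0,\label{eq:old2}
\end{align}
where $y_i=(1-\lambda)b_i^0-G_i(\lambda,u)$. For $\lambda<1$, \eqref{eq:old2} forces $\mu_i\ge0$ and $y_i\ge0$ \cite[Lem.~3.2]{EFHW}.

\subsection{Two overlapping obstacles}
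Let
\[
J=\tfrac12u^2,\qquad G_1=4\lambda-(u+1)^2,\qquad G_2=4\lambda-(u-1)^2,\qquad G_3=u^2-16 .
\]
At $\lambda=1$ the feasible set is $\{3\le|u|\le4\}$. Assumptions (A1$'$)--(A4$'$), (A2) and (A5) hold. Take any $u^0\in(-1,1)$ and $b^0,c^0\in(0,1)^3$.

Suppose there were a zero with $u=1$. From $y_2\ge0$ we get $\lambda\le\frac15$, and so $y_1=(1-\lambda)(b_1^0+4)>3$. If $\mu_1\ge y_1$, the left side of \eqref{eq:old2} is at least $y_1^3>1$, which is impossible. Thus $\mu_1<y_1$, and
\[
1>y_1^3-(y_1-\mu_1)^3\ge y_1^2\mu_1 ,
\]
so $\mu_1<\frac19$. The left side of \eqref{eq:old1} is then at least $\frac59\lambda+(1-\lambda)(1-u^0)>0$, a contradiction. By symmetry there is no zero with $u=-1$.

The curve from $u^0$ therefore stays in $\{|u|<1\}$, where $y_1,y_2\ge0$ forces $\lambda<\frac25$. So (A4) cannot be deleted from \cite[Prop.~4.1]{EFHW}. In contrast, by Proposition~\ref{prop:OCP}, the zero curve of \eqref{eq:rho} has finite length and converges to $u^\star=3\operatorname{sign}(a)$ for almost every $a\in D$.

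\subsection{A limit that is not a local minimiser}
Let $J=3u^4+4u^3+1\ge0$, with the single constraint $G=u^2-4$, and let $u^0\in(0,2)$. Assumptions (A1$'$)--(A4$'$), (A2), (A4) and (A5) hold. Equation \eqref{eq:old1} has no solution with $u=0$ and $\lambda<1$, so $u>0$ along the curve. It follows that $12\lambda u^2(u+1)\le(1-\lambda)u^0$. Hence the limit point at $\lambda=1$ is the KKT pair $(u,\mu)=(0,0)$.

At this point the Jacobian with respect to $(\lambda,u,\mu)$ has rows $(u^0,0,0)$ and $(\ast,\ast,48)$, so (A6) holds too. Yet $u=0$ is not a local minimiser of $J$. The term ``local solution'' in \cite[Prop.~4.1]{EFHW} must therefore be read as ``KKT point''. The zero curve of \eqref{eq:rho} converges to the global minimiser $u^\star=-1$ for almost every $a\in D$.

\subsection{A dense search is necessary}
Let $N=1$ and $x_1=u\in\R^r$, with cost $\|u\|^2$ and constraints
\[
\|u\|^2-1\le0,\qquad\lambda-\beta(x_1)\le0 .
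\]
Here either $\beta=0$, which makes $\OCP^1$ infeasible, or $\beta$ is a \emph{bump}. By this we mean a smooth nonnegative function, compactly supported in the open unit ball, with maximum $2$ and with $1$ as a regular value. For a bump, (A1$'$)--(A4$'$), (A2) and (A5) hold.

A \emph{pointwise scheme} assigns to each $\beta$, and to each parameter $a$ in an open subset of a Euclidean space, a continuous map $\rho_a^\beta:[0,1)\times\R^d\to\R^d$ with exactly one zero at $\lambda=0$. It comes with continuous maps $e_{a,1},\dots,e_{a,k}:[0,1)\times\R^d\to\R^r$, independent of $\beta$, such that $\rho_a^\beta(y)$ depends only on the germs of $\beta$ at the points $e_{a,j}(y)$. The first map gives the control. Let $\Gamma_a^\beta$ be the path component of the zero set that contains the zero at $\lambda=0$. The homotopy of \cite{EFHW}, started in the unit ball, is such a scheme with $k=1$, and \eqref{eq:rho} is one with $k=2$.

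\begin{proposition}\label{prop:dense}
Suppose that, for every bump $\beta$ and almost every $a$, the closure of $e_{a,1}(\Gamma_a^\beta)$ contains a feasible point of $\OCP^1$. Then, for almost every $a$, the set $\bigcup_je_{a,j}(\Gamma_a^0)$ is dense in the unit ball.
\end{proposition}
\begin{proof}
Fix an open ball $B$ inside the unit ball and a bump $\beta$ supported in $B$. Suppose that $\bigcup_je_{a,j}(\Gamma_a^0)$ misses $B$. Then $\rho_a^\beta=\rho_a^0$ on the open set
\[
\{y:e_{a,j}(y)\notin\operatorname{supp}\beta\text{ for all }j\}\supset\Gamma_a^0 .
\]
In particular, both maps have the same zero at $\lambda=0$. Let $y:[0,1]\to\Gamma_a^\beta$ be a path starting there. The set of $t$ with $y([0,t])\subset\Gamma_a^0$ is closed, by continuity of $\rho_a^0$. It is open in $[0,1]$, because the two maps agree near $\Gamma_a^0$. Hence $\Gamma_a^\beta\subset\Gamma_a^0$.

The closure of $e_{a,1}(\Gamma_a^\beta)$ therefore misses $B$, which contains all feasible points. By hypothesis, such $a$ form a null set. Taking the union over balls $B$ with rational centre and radius proves the claim.
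\end{proof}

Thus a pointwise scheme that works without (A4) must be able to search densely, even if it is only required to find a feasible control.

\section{Conclusion}\label{sec:conclusion}

For every feasible discrete-time OCP with $C^3$ data and bounded controls, a single regular zero curve of an explicit homotopy leads from almost every initial guess to a global solution as a limit point. For analytic data the curve converges and has finite length.

We have not bounded that length or tested the homotopy numerically, and the exponents in \eqref{eq:rho} were chosen to keep the proofs short. The probe explores a cube of dimension $Nm$, so the effort of tracking should be expected to grow at least exponentially with the horizon in the worst case. It would be useful to know which classes of dynamics allow a probe of lower dimension, and whether the output of a sampling-based planner can serve as an effective probe.

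\end{document}
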